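\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\mR}{{\mathbb R}}
\newcommand{\mC}{{\mathbb C}}
\newcommand{\mF}{{\mathbb F}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\ii}{{\rm i}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\mr}{mr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The critical angle for certifying linear rank\\ in the complex Frisch scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many latent sources can be certified from the phases of a complex
covariance matrix when the noise components are independent. Ning, Georgiou,
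Tannenbaum and Boyd showed that an irreducible $n\times n$ covariance has
minimum rank $n-1$ if its nonzero off-diagonal entries lie within an angle
$\pi/2^n$ of the negative real axis. We determine how far this angle can be
opened before a rank proportional to $n$ ceases to be guaranteed: it may exceed
$\pi/2$ by $O(n^{-1/6})$ and by no more. For the angle $\pi/2+\arctan\eps$, with
$\eps\le 1/100$ and $n\le\eps^{-20}$, the least possible rank has the order of
$\min\{n,\;\eps^{-6}+(n/\eps)^{2/3}\}$. As $\eps\to0$ it stays at
$(\frac12+o(1))\eps^{-6}$ throughout $\eps^{-6}\ll n\le\eps^{-8}$.
Geometrically, the number of vectors in $\mC^r$ with inner products in such a
sector jumps from order $r$ to order $r^{4/3}$ as $\eps(2r)^{1/6}$ passes $1$.
The extremal examples are explicit. For each fixed angle between $\pi/2$ and
$\pi$ we show that the rank is at least $\exp(c(\log n)^{2/3})$, with $c>0$
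depending on the angle, and that no single power of $n$ is a lower bound for
all such angles. The exact order at a fixed angle is left open.
\end{abstract}

\section{Introduction}

In the Frisch scheme an observed covariance $\Sigma$ is explained as a diagonal
noise covariance plus a signal covariance of the least possible rank. Computing
this rank is NP-hard \cite{TVX}, and so conditions that bound it by inspection
of the data are valuable. The classical ones involve only signs. Reiers{\o}l
\cite{Reiersol} showed that the rank is $n-1$ when the $n\times n$ matrix
$\Sigma^{-1}$ has positive entries, and Shapiro \cite{Shapiro} reached the same
conclusion for irreducible $\Sigma$ with nonpositive off-diagonal entries.

For complex data, signs give way to phases. Ning, Georgiou, Tannenbaum and Boyd
\cite{NGTB} traced the classical results to the scarcity of mutually obtuse
vectors. They also proved that Shapiro's conclusion survives when the nonzero
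off-diagonal entries lie within an angle $\pi/2^n$ of the negative real axis.
Their motivation came from sensor arrays, where a rank comparable to the number
of sensors warns that the sources cannot be reliably located. For such a warning
any rank proportional to $n$ will do. The aim of this paper is to find the
widest sector that guarantees this weaker conclusion, and to describe what
happens beyond it.

Results on spherical codes supply a partial answer, since the real part of a
Hermitian matrix of rank $r$ has rank at most $2r$. Rankin \cite{Rankin} proved
that $\mR^d$ holds at most $2d$ unit vectors with nonpositive inner products.
This gives rank at least $n/4$ for angles up to $\pi/2$. The closest recent work
is that of Balla \cite{Balla}, who proved the bound $(2+o(1))d$ when the inner
products are at most $o(d^{-2/3})$, and showed that this exponent is optimal.
His theorem extends the admissible angle to $\pi/2+o(n^{-2/3})$. General linear
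and semidefinite programming bounds for complex spherical codes have been
developed in \cite{RoySuda,KSY}.

A sector condition limits only the ratio between the real and imaginary parts of
an entry. It allows correlations far larger than those in Balla's theorem, but
ties each positive real part to a much larger imaginary part. We use this to
show that the critical angle is $\pi/2+\Theta(n^{-1/6})$. Past it, the
guaranteed rank stalls over a long range of $n$, at a level which we determine
together with its leading constant, and then resumes growing like $n^{2/3}$.
The lower bounds come from the triangles and the moments of the signal
covariance. The matching examples come from quadratic phases over finite fields.

The plan of the paper is as follows. Section~\ref{sec:problem} formulates the
problem, states the results, and recasts them in terms of vectors.
Section~\ref{sec:cert} derives three lower bounds for the rank, and
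Section~\ref{sec:examples} constructs the examples. These are combined in
Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} records what remains open.

\section{Notation}

\begin{tabular}{ll}
$M^*$ & conjugate transpose\\
$M>0$, $M\ge0$ & Hermitian positive definite, positive semidefinite\\
$[M]_{k\ell}$ & entry in row $k$ and column $\ell$\\
$S_t(M)$ & $\sum_{k,\ell}|[M]_{k\ell}|^t$, diagonal included\\
$\|M\|$ & Frobenius norm, $S_2(M)^{1/2}$\\
$(x)_+$ & $\max\{x,0\}$\\
$\mF_q$ & the field with $q$ elements\\
$f\sim g$, $f\ll g$ & $f/g\to1$, $f/g\to0$\\
$\cK_\eps$ & $\{z\in\mC\mid \re z<\eps\,|\im z|\}$, for $\eps>0$
\end{tabular}

\medskip\noindent
The set $\cK_\eps$ is open and does not contain $0$. It is the sector
\[
|\arg(-z)|<\theta,\qquad \theta:=\frac\pi2+\arctan\eps .
\]

\section{The sector problem}\label{sec:problem}

For a Hermitian $n\times n$ matrix $\Sigma\ge0$, with $n\ge2$, the Shapiro and
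Frisch minimum ranks are, in the notation of \cite{NGTB},
\begin{align*}
\mr(\Sigma)&:=\min\{\rank(\Sigma-D)\mid D\text{ real diagonal},\ \Sigma-D\ge0\},\\
\mr_+(\Sigma)&:=\min\{\rank(\Sigma-D)\mid D\ge0\text{ diagonal},\ \Sigma-D\ge0\}.
\end{align*}
A matrix is irreducible if the graph of its nonzero off-diagonal entries is
connected.

\begin{problem}[The sector problem]
Determine $\rho(n,\eps)$, the least value of $\mr(\Sigma)$ over all irreducible
$n\times n$ matrices $\Sigma\ge0$ whose nonzero off-diagonal entries belong to
$\cK_\eps$.
\end{problem}

Thus $\rho$ is the best lower bound on the rank that the sector condition can
certify. We will see that it is unchanged if $\mr$ is replaced by $\mr_+$, and
that it also governs the Reiers{\o}l form of the condition. For real $\Sigma$
the condition is Shapiro's for every $\eps$, so all of the effects below are
particular to complex data. We first give the order of $\rho$ and then its
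leading constants.

\begin{thm}[Order of the rank]\label{thm:order}
Let $\mu:=\min\{n,\;\eps^{-6}+(n/\eps)^{2/3}\}$. If $0<\eps\le1/100$ and
$2\le n\le\eps^{-20}$, then
\[
\frac{\mu}{160}\le\rho(n,\eps)\le365\,\mu .
\]
The upper bound holds for all $n\ge2$ and $0<\eps\le1$.
\end{thm}

\begin{thm}[The three regimes]\label{thm:constants}
Let $\eps\to0$ and $n=n(\eps)\to\infty$.
\begin{itemize}
\item[i)] If $n\ll\eps^{-6}$, then $\rho(n,\eps)\sim n/4$.
\item[ii)] If $\eps^{-6}\ll n\le\eps^{-8}$, then
$\rho(n,\eps)\sim\frac12\eps^{-6}$.
\item[iii)] If $\eps^{-8}\le n\ll\eps^{-20}$, then
$\rho(n,\eps)\ge(\frac12-o(1))(n/\eps)^{2/3}$. This is an asymptotic equality
when $n\sim\eps^{-2-6m/s}$ for fixed integers $s\le m<3s$ with $s$ odd.
\end{itemize}
\end{thm}

The exponents $2+6m/s$ in part iii) are dense in $[8,20]$.
Theorem~\ref{thm:order} answers the question of the Introduction, with no
restriction on the parameters.

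\begin{cor}[The critical angle]\label{cor:critical}
For any sequence $\eps_n>0$,
\[
\liminf_{n\to\infty}\frac{\rho(n,\eps_n)}{n}>0
\quad\Longleftrightarrow\quad \eps_n=O(n^{-1/6}).
\]
\end{cor}

Phases remain informative well past the critical angle. When $\theta<\pi$ is
fixed, a volume argument for spherical caps gives only a rank of order $\log n$.
Much more is true, although here our two bounds do not meet.

\begin{thm}[Fixed angles]\label{thm:fixed}
Fix $\eps>0$, let $\theta=\pi/2+\arctan\eps$, and put
$c_\theta:=(4\log(1/|\cos\theta|))^{1/3}$. As $n\to\infty$,
\[
\exp\left((c_\theta-o(1))(\log n)^{2/3}\right)\le\rho(n,\eps)
\le n^{\min\{2/3,\;4(\pi-\theta)/\pi\}+o(1)} .
\]
\end{thm}

\subsection{A geometric reformulation}

Call nonzero vectors $v_1,\dots,v_n\in\mC^r$ \emph{$\eps$-obtuse} if
$v_k^*v_\ell\in\cK_\eps\cup\{0\}$ for all $k\ne\ell$. The passage to the inverse
covariance in the next proof follows the dual decomposition of \cite{NGTB}.

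\begin{prop}\label{prop:equiv}
Each of the following equals $\rho(n,\eps)$:
\begin{itemize}
\item[i)] the least $r$ such that $\mC^r$ contains $n$ vectors that are
$\eps$-obtuse;
\item[ii)] the least $\mr_+(\Sigma)$ over irreducible $\Sigma\ge0$ whose nonzero
off-diagonal entries lie in $\cK_\eps$;
\item[iii)] the least $\mr_+(\Sigma)$ over $\Sigma>0$ for which all off-diagonal
entries of $-\Sigma^{-1}$ lie in $\cK_\eps$.
\end{itemize}
In particular, $\rho$ is nondecreasing in $n$ and nonincreasing in $\eps$.
\end{prop}

\begin{proof}
Let $r_0$ be the number in i). If $\Sigma$ is as in ii) and $\Sigma-D\ge0$, then
$\Sigma-D$ has no zero row, by irreducibility. It is therefore the Gram matrix
of an $\eps$-obtuse family, and $\mr_+(\Sigma)\ge\mr(\Sigma)\ge r_0$.

Let $\Sigma=D+FF^*$ be as in iii), with $D\ge0$ diagonal and
$F\in\mC^{n\times r}$. For $t>0$ and $D_t:=D+tI$, the matrix inversion lemma
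gives
\[
(\Sigma+tI)^{-1}=D_t^{-1}-HH^*,\qquad H:=D_t^{-1}F(I+F^*D_t^{-1}F)^{-1/2}.
\]
Since $\cK_\eps$ is open, it contains the off-diagonal entries of $HH^*$ when
$t$ is small. Hence $r\ge r_0$.

For the reverse inequalities, take an $\eps$-obtuse family in
$\mC^{r_0}\cong\mR^{2r_0}$. We first remove its zero inner products. A rotation
$O\in SO(2r_0)$ preserves the real part of every inner product. If
$v_k^*v_\ell=0$, then $r_0\ge2$, and some rotation makes $Ov_\ell$ a real
multiple of $\ii\,Ov_k$. Thus $O\mapsto\im((Ov_k)^*Ov_\ell)$ is a nonzero real
analytic function on a connected group. There are finitely many such pairs, so
rotations arbitrarily close to the identity make all of these functions nonzero.
Under such a rotation the zero inner products become nonzero imaginary numbers,
which lie in $\cK_\eps$, and the others remain in $\cK_\eps$.

We obtain a Gram matrix $G$ of rank at most $r_0$ with all off-diagonal entries
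in $\cK_\eps$. The matrix $\Sigma=G+I$ shows that $\rho(n,\eps)$ and the number
in ii) are at most $r_0$. For iii), take $\lambda>\|G\|$ and
\[
\Sigma=(\lambda I-G)^{-1}=\lambda^{-1}I+\lambda^{-1}G(\lambda I-G)^{-1}.\qedhere
\]
\end{proof}

In terms of vectors, the plateau in Theorem~\ref{thm:constants} appears as a
jump. Let $n_{\max}(r,\eps)$ be the largest size of an $\eps$-obtuse family in
$\mC^r$.

\begin{thm}[A sharp threshold]\label{thm:jump}
Fix $\kappa>0$, and let $\eps=\kappa(2r)^{-1/6}$ with $r\to\infty$.
\begin{itemize}
\item[i)] If $\kappa<1$, then
$4r\le n_{\max}(r,\eps)\le(6+o(1))\,r/(1-\kappa^3)$.
\item[ii)] If $\kappa>1$, then
$(1-o(1))(2r)^{4/3}\le n_{\max}(r,\eps)\le(\kappa+o(1))(2r)^{4/3}$.
\end{itemize}
\end{thm}

\section{Certificates from phases}\label{sec:cert}

Throughout this section $v_1,\dots,v_n\in\mC^r$ are $\eps$-obtuse and scaled to
unit length, and
\[
R:=2r,\qquad \sigma:=\frac{\eps}{\sqrt{1+\eps^2}}=|\cos\theta| .
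\]
Write their Gram matrix as $G=A+\ii B$ with $A$ and $B$ real. Then $A$ is the
Gram matrix of $n$ unit vectors in $\mR^{R}$. It has trace $n$ and at most $R$
nonzero eigenvalues, so
\begin{equation}\label{eq:welch}
\|A\|^2\ge n^2/R .
\end{equation}
Split the off-diagonal part of $A$ according to sign,
\[
A=I+P-N,
\]
where $P$ and $N$ are symmetric, with nonnegative entries, zero diagonals and
disjoint supports. The sector condition gives
\begin{equation}\label{eq:sector}
[P]_{k\ell}\le\eps\,|[B]_{k\ell}|\qquad\text{and}\qquad
[P]_{k\ell}\le\sigma\,|[G]_{k\ell}| .
\end{equation}

We start with a few consequences of the positivity of moments. This is the
principle behind the bounds of Welch \cite{Welch} and the linear programming
method \cite{DGS,RoySuda}.

\begin{lemma}\label{lemma:moments}
The following hold:
\begin{subequations}
\begin{align}
&S_t(N)\le n+S_t(P)&&\text{for odd }t\ge1,\label{eq:odd}\\
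&S_t(G)\le(t+1)S_t(A)&&\text{for even }t\ge2,\label{eq:even}\\
&S_t(B)\le S_t(A)&&\text{for }t=2,4.\label{eq:imag}
\end{align}
\end{subequations}
In particular, $\|P\|\le\eps\|A\|$.
\end{lemma}

\begin{proof}
Let $z=x+\ii y$ run over the $n^2$ entries of $G$. For integers $a,b\ge0$,
\[
\sum z^a\bar z^b=\Big|\sum_k v_k^{\otimes a}\otimes\bar v_k^{\otimes b}\Big|^2\ge0 .
\]
Expand $x^t=2^{-t}(z+\bar z)^t$ and sum. For odd $t$ we get $\sum x^t\ge0$, which
is \eqref{eq:odd}. For even $t$, keeping only the middle term and using
$2^{-t}\binom{t}{t/2}\ge1/(t+1)$ gives \eqref{eq:even}. The identities
$\re(z^2)=x^2-y^2$ and $\re(z^3\bar z)=x^4-y^4$ give \eqref{eq:imag}. The last
claim follows from \eqref{eq:sector} and \eqref{eq:imag}.
\end{proof}

\subsection{A count of triangles}

The first certificate rests on a familiar fact of spectral graph theory: the
weighted triangle count $\trace(N^3)$ cannot be negative. If $R$ is small, then
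$I-A$ has large negative eigenvalues, while its positive eigenvalues are at most
$1$. The perturbation $P$ has to make up the difference.

\begin{prop}\label{prop:triangle}
If $\eps\le1$ and $n\ge2R$, then
\begin{equation}\label{eq:triangle}
\Big(1-\frac Rn\Big)\Big(1-\frac{2R}{n}\Big)\le\eps^3\sqrt R+9\eps .
\end{equation}
\end{prop}

\begin{proof}
Let $a_1,\dots,a_n\ge0$ be the eigenvalues of $A$. Define $u\ge0$ by
$\sum_j(a_j-1)_+^2=u^2R$, and put $K:=u+1$. The $a_j$ sum to $n$ and at most $R$
of them are nonzero. By the Cauchy--Schwarz inequality,
\[
\sum_j(1-a_j)_+=\sum_j(a_j-1)_+\le uR .
\]
Applying $a_j\le1+(a_j-1)_+$ to the nonzero eigenvalues gives also
\[
n\le KR,\qquad \|A\|\le K\sqrt R .
\]
Thus $\|P\|\le h:=\eps K\sqrt R$.

The Hoffman--Wielandt inequality \cite{HW} states that the Euclidean distance
between the ordered spectra of two symmetric matrices is at most the Frobenius
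norm of their difference. Hence the eigenvalues of $N=(I-A)+P$ can be listed as
\[
\nu_j=1-a_j+e_j,\qquad \sum_je_j^2\le h^2 .
\]
Since $N$ has nonnegative entries, $\trace(N^3)\ge0$, that is,
\begin{equation}\label{eq:cubes}
\sum_j(-\nu_j)_+^3\le\sum_j(\nu_j)_+^3 .
\end{equation}

For the right side we use $(\nu_j)_+\le(1-a_j)_++|e_j|$ and $(1-a_j)_+\le1$.
Together with $n\le KR$, $K\ge1$ and $\eps\le1$, these give
\begin{align*}
\sum_j(\nu_j)_+^3&\le\sum_j\big((1-a_j)_++3|e_j|+3e_j^2+|e_j|^3\big)\\
&\le uR+3h\sqrt n+3h^2+h^3\\
&\le uR+K^3R\,(6\eps+\eps^3\sqrt R).
\end{align*}

For the left side consider the indices with $a_j>1$, of which there are at most
$R$. On these, $(-\nu_j)_++|e_j|\ge a_j-1$. The corresponding numbers
$(-\nu_j)_+$ therefore have Euclidean norm at least
$u\sqrt R-h=\sqrt R\,(u-\eps K)$. By H\"older's inequality and the convexity of
$x\mapsto(x)_+^3$,
\[
\sum_j(-\nu_j)_+^3\ge R\,(u-\eps K)_+^3\ge R\,(u^3-3\eps K^3).
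\]

Substitute both estimates into \eqref{eq:cubes}. Since $u^3-u=K(K-1)(K-2)$,
\[
\Big(1-\frac1K\Big)\Big(1-\frac2K\Big)\le\eps^3\sqrt R+9\eps .
\]
The left side increases with $K$ for $K\ge2$, and $K\ge n/R\ge2$.
\end{proof}

\subsection{Moments of low order}

Inequality \eqref{eq:triangle} gives no information once $R\ge\eps^{-6}$. The
next certificate takes over from there. Its main term is a counterpart of
McEliece's bound for binary codes of distance close to half the length (see
\cite{PMP}). An extra step is needed because the individual entries of $P$ may
be much larger than their average.

\begin{prop}\label{prop:low}
For every $\eps>0$,
\begin{equation}\label{eq:low}
1-\eps^2-\frac Rn\le\Big(1+\frac{\sqrt R}{\eps n}\Big)^{1/2}
\left[\Big(\frac{\eps R^{3/2}}{n}\Big)^{1/2}+\sqrt2\,\big(\eps^{14}R\big)^{1/4}\right].
\end{equation}
\end{prop}

\begin{proof}
Put $f:=\|A\|$ and $T:=n+S_3(P)$. By \eqref{eq:odd} and $S_1(P)\le n\|P\|$,
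\[
S_1(N)\le n(1+\eps f),\qquad S_3(N)\le T .
\]
The entries of $A$ have modulus at most $1$, so \eqref{eq:imag} gives
\[
S_4(B)\le S_4(A)\le S_3(A)=T+S_3(N)\le2T .
\]
By \eqref{eq:sector} and the Cauchy--Schwarz inequality,
\[
T-n\le\eps^3S_3(B)\le\eps^3\sqrt{S_2(B)S_4(B)}\le\eps^3f\sqrt{2T}.
\]
As $T\ge n$, it follows that $\sqrt T\le\sqrt n+\sqrt2\,\eps^3f$. Next,
$S_2(N)=f^2-n-\|P\|^2$ and $S_2(N)^2\le S_1(N)S_3(N)$. Therefore
\[
(1-\eps^2)f^2-n\le\sqrt{n(1+\eps f)}\,\big(\sqrt n+\sqrt2\,\eps^3f\big).
\]
After division by $f^2$ this reads
\[
1-\eps^2-\frac n{f^2}\le\Big(1+\frac1{\eps f}\Big)^{1/2}
\left[\frac{\eps^{1/2}n}{f^{3/2}}+\frac{\sqrt2\,\eps^{7/2}n^{1/2}}{f^{1/2}}\right].
\]
The left side increases with $f$ and the right side decreases. By
\eqref{eq:welch} we may replace $f$ by $n/\sqrt R$, which gives \eqref{eq:low}.
\end{proof}

\subsection{Moments of high order}

For a wide sector we compare many moments at once. The odd absolute moments of
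$A$ turn out to be much smaller than their even neighbors would suggest. This
forces the ratio of successive moments to grow quickly, but that ratio is
confined to $[R^{-1/2},1]$.

\begin{prop}\label{prop:high}
Let $L\ge1$ be an integer. If $n\ge4R^{L+1/2}$, then
\[
R\ge\big(8^L(L+1)!\,\sigma^{L(L+2)}\big)^{-4}.
\]
\end{prop}

\begin{proof}
Put $X_t:=S_t(A)$ and $\beta_t:=X_{t+1}/X_t$. We have $\beta_t\le1$, and
$\beta_t\ge\beta_{t-1}$ by the Cauchy--Schwarz inequality. Jensen's inequality
and \eqref{eq:welch} give, for $t\ge2$,
\[
X_t/n^2\ge(X_2/n^2)^{t/2}\ge R^{-t/2}.
\]
Hence $\beta_2\ge(X_2/n^2)^{1/2}\ge R^{-1/2}$, and $X_t\ge4n$ for
$2\le t\le2L+1$.

Let $t$ be odd, with $3\le t\le2L+1$. Using in turn \eqref{eq:odd},
\eqref{eq:sector}, the Cauchy--Schwarz inequality and \eqref{eq:even},
\[
X_t\le2n+2S_t(P)\le2n+2\sigma^t\sqrt{S_{t-1}(G)S_{t+1}(G)}
\le2n+2(t+1)\sigma^t\sqrt{X_{t-1}X_{t+1}} .
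\]
Since $2n\le X_t/2$, we conclude that
\[
\frac{\beta_t}{\beta_{t-1}}=\frac{X_{t-1}X_{t+1}}{X_t^2}
\ge\big(4(t+1)\sigma^t\big)^{-2}.
\]
For even $t$ the same ratio is at least $1$. Multiplying over
$3\le t\le2L+1$ gives
\[
R^{1/2}\ge\frac{\beta_{2L+1}}{\beta_2}
\ge\prod_{j=1}^L\big(8(j+1)\sigma^{2j+1}\big)^{-2}
=\big(8^L(L+1)!\,\sigma^{L(L+2)}\big)^{-2}.\qedhere
\]
\end{proof}

\section{Covariances of low rank}\label{sec:examples}

The simplest example consists of the standard basis of $\mC^r$ multiplied by
$\pm1$ and $\pm\ii$. Its inner products are $0$, $-1$ and $\pm\ii$. Thus, for
every $\eps>0$,
\begin{equation}\label{eq:orthoplex}
n_{\max}(r,\eps)\ge4r,\qquad \rho(n,\eps)\le\lceil n/4\rceil .
\end{equation}

\subsection{Quadratic phases over finite fields}

The ingredients of our main example are classical. Functions of the form ``norm
plus trace'' underlie Kasami's sequences \cite{Kasami}. Binary and real
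spherical codes of size about $d^{4/3}$ in dimension $d$ go back to Sidel'nikov
\cite{Sidelnikov} and to Cameron, Goethals and Seidel \cite{CGS}. What we need
in addition is a large imaginary part at every pair with a positive real part.
We obtain it by restricting the frequencies to Paley's set of quadratic residues
\cite{Paley}.

\begin{prop}\label{prop:field}
Let $p\equiv3\pmod4$ be prime, let $q=p^s$ with $s$ odd, and let $Q=p^m$ with
$m\ge s$. There are $qQ^3$ vectors in dimension $\frac12(q-1)Q^2$ that are
$\eps$-obtuse for every $\eps>q^{-1/2}$.
\end{prop}

\begin{proof}
Let $\psi$ be a nontrivial additive character of $\mF_q$, let $\Lambda$ be the
set of nonzero squares in $\mF_q$, and define
\[
\varphi(t):=\sum_{\lambda\in\Lambda}\psi(\lambda t),\qquad t\in\mF_q .
\]
We claim that
\begin{equation}\label{eq:paley}
\sum_t\varphi(t)=0,\qquad\varphi(0)=\frac{q-1}2,\qquad
\varphi(t)=\frac{-1\pm\ii\sqrt q}2\quad(t\ne0).
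\end{equation}
The first two statements are immediate. Since $q\equiv3\pmod 4$, the nonzero
elements of $\mF_q$ form the disjoint union of $\Lambda$ and $-\Lambda$. So for
$t\ne0$ the value $\varphi(t)$ is $\varphi(1)$ or its conjugate, and has real
part $-1/2$. Parseval's identity $\sum_t|\varphi(t)|^2=q(q-1)/2$ then gives
$|\varphi(1)|^2=(q+1)/4$, which proves \eqref{eq:paley}.

Fix a surjective $\mF_p$-linear map $\Pi:\mF_Q\to\mF_q$. For $a\in\mF_Q$ and
$b,w\in\mF_{Q^2}$ put
\[
g_{a,b}(w):=aw^{Q+1}+bw^Q+b^Qw\in\mF_Q .
\]
To each $(a,b,c)\in\mF_Q\times\mF_{Q^2}\times\mF_q$ assign the vector with
coordinates
\[
v_{a,b,c}(\lambda,w):=\psi\big(\lambda\,(\Pi(g_{a,b}(w))+c)\big),
\qquad(\lambda,w)\in\Lambda\times\mF_{Q^2}.
\]
The argument of $\psi$ is additive in $(a,b,c)$. Hence the inner product of two
vectors whose labels differ by $(a,b,c)\ne0$ is
\[
z=\sum_{w\in\mF_{Q^2}}\varphi\big(\Pi(g_{a,b}(w))+c\big).
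\]
Because $\Pi$ takes all its values equally often, \eqref{eq:paley} implies
\begin{equation}\label{eq:meanzero}
\sum_{t\in\mF_Q}\varphi(\Pi(t)+c)=0 .
\end{equation}
There are three cases.

If $a=b=0$, then $c\ne0$ and $z=Q^2\varphi(c)$ has negative real part.

If $a=0$ and $b\ne0$, then $g_{a,b}$ is a nonzero $\mF_Q$-linear form. It takes
each value $Q$ times, and $z=0$ by \eqref{eq:meanzero}.

If $a\ne0$, then
\[
g_{a,b}(w)=a(w+b/a)^{Q+1}+t_0,\qquad t_0:=-b^{Q+1}/a .
\]
The norm $w\mapsto w^{Q+1}$ vanishes once and takes each nonzero value in
$\mF_Q$ exactly $Q+1$ times. Thus $g_{a,b}$ takes the value $t_0$ once and every
other value $Q+1$ times. Subtracting $Q+1$ times \eqref{eq:meanzero} from $z$,
we find
\[
z=-Q\,\varphi(\Pi(t_0)+c)\in
\Big\{-\tfrac Q2(q-1),\ \ \tfrac Q2(1+\ii\sqrt q),\ \ \tfrac Q2(1-\ii\sqrt q)\Big\}.
\]

In each case $z\in\cK_\eps\cup\{0\}$ for all $\eps>q^{-1/2}$.
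\end{proof}

The table lists some small instances with $Q=q$. Any angle $\theta$ above
$\theta_q:=\pi/2+\arctan q^{-1/2}$ is admissible. For comparison, Rankin's bound
gives $n/r\le4$ at $90^\circ$.
\begin{center}
\begin{tabular}{|c||r|r|r|r|}\hline
$q$ & $n$ & $r$ & $n/r$ & $\theta_q$\\ \hline\hline
$3$ & $81$ & $9$ & $9.0$ & $120.0^\circ$\\ \hline
$7$ & $2401$ & $147$ & $16.3$ & $110.7^\circ$\\ \hline
$11$ & $14641$ & $605$ & $24.2$ & $106.8^\circ$\\ \hline
$19$ & $130321$ & $3249$ & $40.1$ & $102.9^\circ$\\ \hline
\end{tabular}
\end{center}

\subsection{Toeplitz covariances for wide sectors}

When $\theta$ is close to $\pi$, a much smaller rank is possible. The example is
the covariance of a uniform linear array that receives uncorrelated sources of
equal power. It is obtained by the standard device of sampling a spectral
measure.

\begin{prop}\label{prop:toeplitz}
Fix $\eps>0$, put $\delta:=\pi-\theta$, and fix $\alpha\in(2\delta/\pi,1)$. Then
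$\rho(n,\eps)=O(n^{2\alpha}\log n)$.
\end{prop}

\begin{proof}
Choose $\xi\ge1$ with $\alpha\arctan\xi>\delta$. Let $\omega$ have the gamma
distribution with shape $\alpha$ and scale $\xi$, so that $e^{\ii k\omega}$ has
mean $(1-\ii\xi k)^{-\alpha}$. For $1\le k<n$ this mean has argument in
$[\alpha\arctan\xi,\;\pi/2)$ and modulus at least $(\xi n)^{-\alpha}$. The
complement of $\cK_\eps$ is the closed sector $|\arg z|\le\delta$, and the
distance of the mean from it is at least
\[
\eta:=(\xi n)^{-\alpha}\sin(\alpha\arctan\xi-\delta).
\]
Draw independent copies $\omega_1,\dots,\omega_r$ and set
$v_k:=r^{-1/2}(e^{\ii k\omega_j})_{j=1}^r$ for $1\le k\le n$. The inner product
$v_k^*v_\ell$ is the sample mean of $e^{\ii(\ell-k)\omega}$. By Hoeffding's
inequality \cite{Hoeffding}, its real part deviates from its expectation by
$\eta/2$ or more with probability at most $2e^{-r\eta^2/8}$, and the same holds
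for its imaginary part. There are fewer than $n$ positive differences $\ell-k$,
and the negative ones give complex conjugates. The family therefore fails to be
$\eps$-obtuse with probability at most $4ne^{-r\eta^2/8}$. This is less than $1$
once $r>8\eta^{-2}\log(4n)$.
\end{proof}

\section{Matching the bounds}\label{sec:proofs}

We use Proposition~\ref{prop:equiv} throughout. We also use a consequence of the
prime number theorem for arithmetic progressions: the ratio of consecutive
primes congruent to $3$ modulo $4$ tends to $1$.

\subsection{Proof of the order of the rank (Theorem \ref{thm:order})}

Let $\eps\le1$. Take for $q$ the least odd power of $3$ that exceeds
$\eps^{-2}$, so that $q\le9\eps^{-2}$. Take for $Q$ the least power of $3$ with
$Q\ge q$ and $qQ^3\ge n$. Either $Q=q$ or $Q<3(n/q)^{1/3}$. By
Proposition~\ref{prop:field},
\begin{equation}\label{eq:upper}
\rho(n,\eps)\le\tfrac12qQ^2\le\max\big\{365\,\eps^{-6},\;10\,(n/\eps)^{2/3}\big\}.
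\end{equation}
Together with $\rho\le n$, this proves the upper bound.

For the lower bound let $\eps\le1/100$ and $R=2\rho(n,\eps)$. Suppose first that
$n\le\eps^{-8}$, so that $\mu\le\min\{n,2\eps^{-6}\}$. If $R\ge n/4$, then
$\rho\ge\mu/8$. Otherwise \eqref{eq:triangle} gives
$\eps^3\sqrt R\ge3/8-9\eps\ge1/4$, and $\rho\ge\eps^{-6}/32\ge\mu/64$.

Now suppose that $n\ge\eps^{-8}$, so that $\mu\le2(n/\eps)^{2/3}$. Write
$R=\tau(n/\eps)^{2/3}$. If $\tau\le1$, then $R/n\le\eps^2$ and
$\sqrt R/(\eps n)\le\eps^4$, and \eqref{eq:low} yields
\begin{equation}\label{eq:tau}
\frac{1-2\eps^2}{\sqrt{1+\eps^4}}\le\tau^{3/4}+\sqrt2\,\tau^{1/4}(n\eps^{20})^{1/6}.
\end{equation}
For $n\le\eps^{-20}$ the right side is at most $(1+\sqrt2)\tau^{1/4}$, which
forces $\tau^{1/4}\ge2/5$. So $\tau\ge1/40$ in all cases, and
$\rho\ge\mu/160$. \qed

\subsection{Proof of the three regimes (Theorem \ref{thm:constants})}

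For i), the upper bound is \eqref{eq:orthoplex}. Whenever $\rho\le n/4$,
inequality \eqref{eq:triangle} gives
\[
\tfrac12\,(1-4\rho/n)\le\eps^3\sqrt n+9\eps=o(1).
\]

For ii), let $q=Q$ be the least prime congruent to $3$ modulo $4$ that exceeds
$\eps^{-2}$. Then $q\sim\eps^{-2}$ and $q^4\ge n$, so
Proposition~\ref{prop:field} gives $\rho\le(\frac12+o(1))\eps^{-6}$. In
particular $\rho/n\to0$. The left side of \eqref{eq:triangle} therefore tends to
$1$, and $\eps^3\sqrt{2\rho}\ge1-o(1)$.

For iii), either $\tau>1$ or \eqref{eq:tau} holds. Since $n\eps^{20}\to0$, we get
$\tau\ge1-o(1)$, which is the lower bound. If $n\sim\eps^{-2-6m/s}$, let $p$ be
the least prime congruent to $3$ modulo $4$ with $p^s>\eps^{-2}$ and
$p^{s+3m}\ge n$. Then $p\sim\eps^{-2/s}$, and Proposition~\ref{prop:field} gives
$\rho\le\frac12p^{s+2m}\sim\frac12(n/\eps)^{2/3}$. \qed

\subsection{Proof of the critical angle (Corollary \ref{cor:critical})}

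Fix $M\ge1$ and let $\eps=Mn^{-1/6}$. For large $n$ the hypotheses of
Theorem~\ref{thm:order} hold, and $\mu\sim M^{-6}n$. If
$\eps_n\le Mn^{-1/6}$ for all large $n$, then monotonicity in $\eps$ gives
$\liminf\rho(n,\eps_n)/n\ge M^{-6}/160$. If instead $\eps_nn^{1/6}$ is unbounded,
then $\liminf\rho(n,\eps_n)/n\le365M^{-6}$ for every $M$, so this limit is
zero. \qed

\subsection{Proof of the sharp threshold (Theorem \ref{thm:jump})}

Here $R=2r$ and $\eps^3\sqrt R=\kappa^3$. Let $\kappa<1$. The lower bound is
\eqref{eq:orthoplex}. For a family of size $n\ge2R$, inequality
\eqref{eq:triangle} gives $1-3R/n\le\kappa^3+9\eps$, which is the upper bound.

Let $\kappa>1$, and let $q=Q$ be the largest prime congruent to $3$ modulo $4$
with $q^3\le R$. Then $q\sim R^{1/3}=\kappa^2\eps^{-2}$, so $\eps>q^{-1/2}$ for
large $r$. Proposition~\ref{prop:field} provides $q^4\sim R^{4/3}$ vectors in
$\mC^r$. For any family of size $n\ge q^4$, the quantities $R/n$,
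$\sqrt R/(\eps n)$ and $\eps^{14}R$ tend to zero. Hence \eqref{eq:low} gives
$n\le(1+o(1))\eps R^{3/2}=(\kappa+o(1))R^{4/3}$. \qed

\subsection{Proof of the bounds for fixed angles (Theorem \ref{thm:fixed})}

The exponent $2/3$ follows from \eqref{eq:upper}, applied with
$\min\{\eps,1\}$. The exponent $4(\pi-\theta)/\pi$ follows from
Proposition~\ref{prop:toeplitz} by letting $\alpha$ decrease to $2\delta/\pi$.

For the lower bound put $\gamma:=\log(1/\sigma)$ and $R=2\rho(n,\eps)$.
Proposition~\ref{prop:high} shows that, for every $L\ge1$,
\[
\log R\ge\min\left\{\frac{\log(n/4)}{L+1/2},\ \
4\gamma L(L+2)-4\log\big(8^L(L+1)!\big)\right\}.
\]
Take $L=\lceil(\log n/(4\gamma))^{1/3}\rceil$. Since
$\log(8^L(L+1)!)=o(L^2)$, both terms are
$(1+o(1))(4\gamma)^{1/3}(\log n)^{2/3}$. \qed

\section{Conclusions}\label{sec:conclusion}

We have determined how wide the sector in the complex theorem of \cite{NGTB} can
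be if it is to certify a number of sources proportional to the number of
sensors. The limit is $\pi/2+\Theta(n^{-1/6})$, whether the condition is placed
on an irreducible covariance or on an inverse covariance without zero entries.
Phase shifts of the individual sensors leave both minimum ranks unchanged, so
the certificates apply whenever some choice of shifts brings the entries into
the sector.

Several questions remain. We have not found the leading constant when $n$ is
comparable to $\eps^{-6}$, nor for every $n$ in the third regime. The
restriction $n\le\eps^{-20}$ comes from the last term of \eqref{eq:low}, and we
do not know whether a fourth regime lies beyond it. The largest gap is at fixed
angles, where Theorem~\ref{thm:fixed} does not decide whether each $\theta<\pi$
forces a rank of at least $n^{c}$ for some $c=c(\theta)>0$.

\begin{thebibliography}{99}

\bibitem{Balla}
{\sc I.~Balla}, {\em Small codes}, arXiv:2305.19047 (2023).

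\bibitem{CGS}
{\sc P.~J. Cameron, J.-M. Goethals, and J.~J. Seidel}, {\em Strongly regular
graphs having strongly regular subconstituents}, Journal of Algebra, 55 (1978),
pp.~257--280.

\bibitem{DGS}
{\sc P.~Delsarte, J.-M. Goethals, and J.~J. Seidel}, {\em Spherical codes and
designs}, Geometriae Dedicata, 6 (1977), pp.~363--388.

\bibitem{Hoeffding}
{\sc W.~Hoeffding}, {\em Probability inequalities for sums of bounded random
variables}, Journal of the American Statistical Association, 58 (1963),
pp.~13--30.

\bibitem{HW}
{\sc A.~J. Hoffman and H.~W. Wielandt}, {\em The variation of the spectrum of a
normal matrix}, Duke Mathematical Journal, 20 (1953), pp.~37--39.

\bibitem{KSY}
{\sc W.-J. Kao, S.~Suda, and W.-H. Yu}, {\em Semidefinite programming bounds for
complex spherical codes}, arXiv:2204.04108 (2022).

\bibitem{Kasami}
{\sc T.~Kasami}, {\em Weight distribution formula for some class of cyclic
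codes}, Report R-285, Coordinated Science Laboratory, University of Illinois,
1966.

\bibitem{NGTB}
{\sc L.~Ning, T.~T. Georgiou, A.~Tannenbaum, and S.~P. Boyd}, {\em Linear models
based on noisy data and the Frisch scheme}, arXiv preprint (2013); SIAM Review,
57 (2015), pp.~167--197. References are to the preprint.

\bibitem{Paley}
{\sc R.~E. A.~C. Paley}, {\em On orthogonal matrices}, Journal of Mathematics
and Physics, 12 (1933), pp.~311--320.

\bibitem{PMP}
{\sc J.~C.-J. Pang, H.~Mahdavifar, and S.~S. Pradhan}, {\em New bounds on the
size of binary codes with large minimum distance}, arXiv:2202.03472 (2022).

\bibitem{Rankin}
{\sc R.~A. Rankin}, {\em The closest packing of spherical caps in $n$
dimensions}, Proceedings of the Glasgow Mathematical Association, 2 (1955),
pp.~139--144.

\bibitem{Reiersol}
{\sc O.~Reiers{\o}l}, {\em Confluence analysis by means of lag moments and other
methods of confluence analysis}, Econometrica, 9 (1941), pp.~1--24.

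\bibitem{RoySuda}
{\sc A.~Roy and S.~Suda}, {\em Complex spherical designs and codes},
arXiv:1104.4692 (2011).

\bibitem{Shapiro}
{\sc A.~Shapiro}, {\em Weighted minimum trace factor analysis}, Psychometrika,
47 (1982), pp.~243--264.

\bibitem{Sidelnikov}
{\sc V.~M. Sidel'nikov}, {\em On mutual correlation of sequences}, Soviet
Mathematics Doklady, 12 (1971), pp.~197--201.

\bibitem{TVX}
{\sc L.~Tun\c{c}el, S.~A. Vavasis, and J.~Xu}, {\em Computational complexity of
decomposing a symmetric matrix as a sum of positive semidefinite and diagonal
matrices}, arXiv:2209.05678 (2022).

\bibitem{Welch}
{\sc L.~R. Welch}, {\em Lower bounds on the maximum cross correlation of
signals}, IEEE Transactions on Information Theory, 20 (1974), pp.~397--399.

\end{thebibliography}
\end{document}
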